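# Online bandwidth selection for semi-recursive kernel regression estimators without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

*Abstract*: For a twice differentiable regression function, Slaoui (2016) found that the semi-recursive kernel estimator, run with an optimal deterministic bandwidth, has asymptotically 1.06 times the risk of the best Nadaraya–Watson estimator. We extend this comparison to every bounded measurable regression function, in every dimension, with bandwidths chosen online from the data. Up to a nearly parametric remainder, the risk is asymptotically at most $1+e^{-2}\approx1.135$ times that of the Nadaraya–Watson estimator with the best kernel and bandwidth in a given family. This constant is exact for our rule, and even bandwidths tuned to the true distribution cannot always do better than $10/9$. In the smooth case, a second setting of the rule attains Slaoui's optimal bandwidth, central limit theorem and factor 1.06.

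*Key words and phrases:* Nonparametric regression; Stochastic approximation; Bandwidth selection; Oracle inequality.

**Mathematics Subject Classification** Primary 62G08. 62L20.

## 1 Introduction

A semi-recursive kernel estimator assigns a bandwidth to each observation on arrival and never revises it. Updating is therefore cheap, but a bandwidth that suits the present sample size will be too large later. This paper bounds the resulting loss of accuracy when nothing is known about the regression function.

Let $(X_k,Y_k)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$, and set $r(x)=\mathbb E[Y\mid X=x]$, $a=rf$ and $\sigma^2(x)=Var[Y\mid X=x]$. For a pair $\theta=(K,H)$, consisting of a kernel and a bandwidth matrix, put $K_\theta(z)=K(H^{-1}z)/|\det H|$. Starting from $a_0=f_0=0$, we consider
$$
\begin{aligned}
a_n(x)&=(1-n^{-1})a_{n-1}(x)+n^{-1}Y_nK_{\theta_n}(x-X_n),\\
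f_n(x)&=(1-n^{-1})f_{n-1}(x)+n^{-1}K_{\theta_n}(x-X_n),\\
r_n(x)&=a_n(x)/\max\{f_n(x),n^{-1}\}.
\end{aligned}\tag{1}
$$
The floor $n^{-1}$ is needed only for kernels taking negative values; otherwise it can be dropped, with $0/0=0$. When all the $\theta_k$ equal $\theta$, we obtain the Nadaraya–Watson estimator, denoted by $\widetilde r_{n,\theta}$.

The estimator (1) was studied by Devroye and Wagner (1980). It corresponds to the stepsizes $(n^{-1},n^{-1})$ in the stochastic approximation scheme of Slaoui (2016). For $d=1$, under two derivatives, that paper gives a central limit theorem and the optimal bandwidth, which is $(3/10)^{1/5}$ times the nonrecursive one. The ratio of the two optimal risks is $\frac56(10/3)^{1/5}\approx1.06$. These results concern nonrandom, regularly varying bandwidths. The plug-in rule proposed there is computed from the whole sample.

Related efficiency calculations, also under smoothness assumptions, are due to Hall and Patil (1994) and Kong and Xia (2019). In smooth models, Yang and Yao (2023) approach the nonrecursive efficiency by maintaining statistics at many candidate bandwidths, which anticipate the future optimal ones. Unknown smoothness is treated by Gu and Lafferty (2012), who mix recursive estimators, and by Comte and Marie (2020), who select among recursive density estimators. Their oracle inequalities compare with a family of *recursive* estimators run in parallel, and so leave the cost of recursion undetermined. For nonrecursive estimators, comparison with the best bandwidth under weak assumptions goes back to Stone (1984) and Härdle and Marron (1985).

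Our first aim is to compare the single recursion (1) with the best *nonrecursive* estimator, with no assumption on the form of the bias. We give observation $n$ an estimate of the bandwidth that would be best for a nonrecursive estimator based on $\lambda n$ observations. For $\lambda=2$ we prove that
$$
MWISE[r_n]\le\left(1+e^{-2}+o(1)\right)\inf_\theta MWISE[\widetilde r_{n,\theta}]+o\left((\log n)^{12}/n\right),
$$
where the risk and the range of the infimum are specified below. The function $r$ may be discontinuous, and the best bandwidth need not vary regularly. We know of no earlier bound of this kind. Our second aim is to show that the constant is nearly unimprovable, and that $\lambda=10/3$ yields the smooth-case results of Slaoui (2016) with a bandwidth selected online.

Section 2 describes the selector and states the results. Section 3 gives consequences and discusses computation. Section 4 concludes, and Appendix A contains the proofs.

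## 2 Assumptions and main results

Let $w\ge0$ be a given bounded measurable function vanishing outside a compact set $S$, and let $U=\{x:\operatorname{dist}(x,S)\le1\}$. We use the Mean Weighted Integrated Squared Error of Slaoui (2016), localized by $w$:
$$
\|\varphi\|^2=\int\varphi^2f^3w,\qquad MWISE[r_n]=\mathbb E\|r_n-r\|^2 .
$$
Let $\Theta$ be a set of candidate pairs $\theta=(K,H)$, possibly uncountable. We write
$$
R(K)=\int K^2,\qquad D_\theta=\frac{R(K)}{|\det H|},\qquad \nu=\int\sigma^2f^2w,
$$
$$
f_\theta=K_\theta*f,\qquad b_\theta=\frac{K_\theta*a}{f_\theta}-r,\qquad M_t(\theta)=\|b_\theta\|^2+\frac{\nu D_\theta}{t}.
$$
We work under three assumptions.

**(A1)** Finitely many kernels occur in $\Theta$. Each is Lipschitz, vanishes outside the unit ball and has integral one.

**(A2)** *i)* The matrices are invertible, with $\|H\|_{op}\le1$.
*ii)* $\sup_\Theta D_\theta=\infty$, and $\|H\|_{op}\to0$ as $D_\theta\to\infty$ in $\Theta$.
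*iii)* $\inf_{\theta\in\Theta}\inf_Sf_\theta>0$.

**(A3)** On $U$, $f$ is continuous and positive and $\mathbb E[Y^2\mid X=x]$ is bounded. Moreover, $\nu>0$.

Given (A1) and (A3), condition (A2) *iii)* is automatic for nonnegative kernels, and also when all the bandwidths are small enough.

**The selector.** Fix $\lambda\ge1$. We call $\{n:2^j\le n<2^{j+1}\}$ the $j$th period, and put
$$
m_j=\lceil2^jj^{-5}\rceil,\qquad \Theta_j=\{\theta\in\Theta:D_\theta\le2^jj^{-19}\}.
$$
If $j=0$ or $\Theta_j$ is empty, we use a fixed element of $\Theta$ throughout the period. Otherwise, take a nonrandom finite set $G_j\subset\Theta_j$, with $\log\#G_j=O(j)$, such that each $(K,H)\in\Theta_j$ has a neighbour $(K,H')\in G_j$ satisfying $\|H'^{-1}H-I\|_{op}\le2^{-j}$. Such a set exists because $\|H^{-1}\|_{op}=O(2^j)$ on $\Theta_j$, so that a net with mesh of order $4^{-j}$ suffices.

Just before period $j$, we divert $3j^2+1$ *pilot* blocks of size $m_j$ from the stream. Pilot observations do not enter (1) and are not counted in the index $n$.

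1. Partition $\mathbb R^d$ into cubes of side $1/j$, and let $Q(x)$ be the cube containing $x$. Let $Y^{[j]}$ denote $Y$ clipped to $[-j,j]$. Summing over the first block, compute
$$
\widehat p_q(x)=\frac{j^d}{m_j}\sum(Y^{[j]})^q\,\mathbf 1\{X\in Q(x)\}\qquad(q=0,1,2),
$$
and set $\widehat w=\widehat p_0^{\,2}w$ and $\widehat\nu=\int(\widehat p_0\widehat p_2-\widehat p_1^{\,2})w$.

2. Arrange the other blocks in $j^2$ triples. In triple $i$, let $\widetilde r'_\theta$ and $\widetilde r''_\theta$ be the Nadaraya–Watson estimators from the first two blocks. Summing over the third block, compute
$$
\Gamma_i(\theta)=\frac1{m_j}\sum\widehat w(X)\,(Y-\widetilde r'_\theta(X))\,(Y-\widetilde r''_\theta(X)).
$$

3. For $n$ in period $j$, define
$$
\Delta_n(\theta,\theta')=\operatorname*{median}_{i\le j^2}\{\Gamma_i(\theta)-\Gamma_i(\theta')\}+\widehat\nu\,\frac{D_\theta-D_{\theta'}}{\lambda n},
$$
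and, breaking ties in a fixed order, choose
$$
\theta_n\in\operatorname*{argmin}_{\theta\in G_j}\ \max_{\theta'\in G_j}\Delta_n(\theta,\theta').\tag{2}
$$

The comparison of medians in (2) is borrowed from Lugosi and Mendelson (2020) and Kwon, Lecué and Lerasle (2021). Validating on subsamples and then correcting for the sample size is an idea found in Marron (1987).

When $r_n$ is computed, $N_n=n+o(n)$ observations have been read. The nonrecursive benchmark may use all of them:
$$
\mathcal O_n=\inf\left\{MWISE[\widetilde r_{N_n,\theta}]:\theta\in\Theta,\ D_\theta\le n(\log n)^{-40}\right\}.
$$
Put $\tau_n=(\log n)^{12}/n$. Let $\kappa_\lambda$ be the smallest constant such that
$$
F_\lambda(g):=\left(\frac1\lambda\int_0^\lambda g\right)^2+\int_0^\lambda\left(1-\frac{2t}\lambda\right)g^2(t)\,dt\le\kappa_\lambda\int_0^1g^2\tag{3}
$$
for all bounded nonincreasing $g:[0,\lambda]\to[0,\infty)$. We first evaluate this constant.

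**Proposition 1 (The constant $\kappa_\lambda$).** *We have $1\le\kappa_\lambda\le1+\lambda$. Moreover, $\kappa_2=1+e^{-2}$ and $\kappa_{10/3}<1.28$.*

Our main result states that $\kappa_\lambda$ bounds the combined cost of recursion and selection.

**Theorem 1 (Oracle inequality).** *Under (A1)–(A3), the estimator defined by (1) and (2) satisfies*
$$
MWISE[r_n]\le(\kappa_\lambda+o(1))\,\mathcal O_n+o(\tau_n).
$$
*In particular, if $\lambda=2$ and $\tau_n=O(\mathcal O_n)$, then $\limsup_n MWISE[r_n]/\mathcal O_n\le1+e^{-2}$.*

For the smooth case we add the following assumption.

**(A4)** *i)* $d=1$ and $\Theta=\{K\}\times\mathcal H$, where $\mathcal H$ is an interval $(0,h_0]$, or a sequence decreasing to zero whose successive ratios tend to one.
*ii)* $\int zK=0$ and $\mu_2(K)=\int z^2K\ne0$.
*iii)* $f$ and $r$ are twice continuously differentiable on $U$, and $B=\mu_2(K)(a''-rf'')/(2f)$ satisfies $\|B\|>0$.
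*iv)* $\|b_\theta\|>0$ for every $\theta\in\Theta$.

Part *iv)* follows from the other parts if the largest bandwidth is small enough.

**Theorem 2 (Bandwidth, $MWISE$ and weak convergence in the smooth case).** *Assume (A1)–(A4). Write $\theta_n=(K,h_n)$ for the choice (2), and set $c_\lambda=\{\nu R(K)/(4\lambda\|B\|^2)\}^{1/5}$.*

1. *Almost surely, $n^{1/5}h_n\to c_\lambda$.*
2. *$MWISE[r_n]/\mathcal O_n\to\frac59\lambda^{-4/5}+\frac23\lambda^{1/5}$.*
3. *Let $x\in S$. If $\sigma^2$ is continuous at $x$ and $\mathbb E[|Y|^3\mid X=\cdot\,]$ is bounded near $x$, then*
$$
\sqrt{nh_n}\,(r_n(x)-r(x))\xrightarrow{\mathcal D}\mathcal N\left(\frac53c_\lambda^{5/2}B(x),\ \frac{5\sigma^2(x)R(K)}{6f(x)}\right).
$$

The limit in Part 2 is smallest at $\lambda=10/3$, where it equals $\frac56(10/3)^{1/5}$. In that case $c_\lambda n^{-1/5}$ is the optimal bandwidth of Slaoui (2016, Corollary 3) for the localized risk, and Part 3 is the corresponding limit law of his Corollary 1.

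The next theorem shows that the factor 1.06 does not extend to the generality of Theorem 1.

**Theorem 3 (Lower bounds).** *There are a distribution on $\mathbb R^2\times\mathbb R$ and a weight $w$, satisfying (A3), with the following properties.*

1. *For every $\lambda\ge1$ and $\kappa<\kappa_\lambda$, there is a set $\Theta$ satisfying (A1)–(A2) for which the inequality of Theorem 1 fails with $\kappa$ in place of $\kappa_\lambda$.*
2. *There is a set $\Theta$ satisfying (A1)–(A2), with $\tau_n=o(\mathcal O_n)$, such that*
$$
\limsup_n MWISE[r_n]/\mathcal O_n\ge10/9
$$
*for every nonrandom sequence $(\theta_n)$ in $\Theta$ with $D_{\theta_n}\to\infty$ and $\max_{k\le n}D_{\theta_k}\le n(\log n)^{-3}$ for large $n$.*

The sequences in Part 2 may depend on the distribution, and need not be monotone or regularly varying. The constant $1+e^{-2}$ exceeds $10/9$ by less than $2.2\%$.

## 3 Applications

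### 3.1 Choice of $\lambda$ and of the kernel

The asymptotic risk ratios for the two main settings are as follows.

| | Under (A1)–(A3) | Under (A1)–(A4) |
|---|---|---|
| $\lambda=2$ | at most $1+e^{-2}\approx1.135$ | $\approx1.085$ |
| $\lambda=10/3$ | less than $1.28$ | $\approx1.060$ |

Theorem 1 also transfers nonrecursive rates of convergence to $r_n$.

**Corollary 1.**

1. *Assume (A1)–(A3). If $\Theta$ contains $(K,hI)$ for all small $h$, and $\|b_{(K,hI)}\|=O(h^s)$ for some unknown $s>0$, then $MWISE[r_n]=O(n^{-2s/(2s+d)})$.*
2. *In the setting of Theorem 2, add to $\Theta$ the pairs $(K',h)$ for all small $h\in\mathcal H$, where $K'$ satisfies (A1) and $\int zK'=\int z^2K'=0$. Then $MWISE[r_n]=o(n^{-4/5})$.*

In Part 2, the ratio to the best Nadaraya–Watson estimator with kernel $K$ tends to zero rather than to 1.06. The bias reduction behind this is classical. Theorem 1 adds that, with $\lambda=2$, the same online procedure keeps the guarantee $1+e^{-2}$ when the smoothness assumption is false.

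### 3.2 Computational cost

Consider $d=1$ and the bandwidths $\exp(-l^{3/4})$, $l\ge0$, which are allowed by (A4). We may take $G_j=\Theta_j$, a set with $O(j^{4/3})$ elements. The proofs remain valid if each pair $(\theta,\theta')$ is compared on its own $j^2$ triples. This uses $O(2^jj^{-1/3})$ pilot observations in period $j$, so that $N_n=n+o(n)$ still holds.

The comparisons can then be made one after another. Besides (1), the procedure holds at most four auxiliary kernel estimators at a time, and a polylogarithmic number of scalars. The auxiliary estimators are updated or evaluated only $o(n)$ times. For a continuum of candidates, $G_j$ has polynomial size and we make no such claim.

## 4 Conclusion

A single semi-recursive estimator, tuned online, is asymptotically within the factor $1+e^{-2}$ of the best Nadaraya–Watson estimator, up to a nearly parametric remainder. This requires no regularity of the regression function and only bounded conditional second moments.

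The results are asymptotic for each fixed distribution. They use compactly supported kernels and weights, and the stepsizes $(n^{-1},n^{-1})$. The logarithmic exponents were chosen to keep the proofs short, not for use at moderate sample sizes. We have not closed the gap between $10/9$ and $1+e^{-2}$.

## Appendix A Proofs

The constants $c,C>0$ and all $o(\cdot)$ terms are nonrandom, and may depend on the distribution, $\Theta$, $w$ and $\lambda$. The assumptions give
$$
D_\theta\ge c,\qquad \sup|K_\theta|\le CD_\theta,\qquad \int|K_\theta|\le C,\qquad \sup_S|b_\theta|\le C.
$$
As $D_\theta\to\infty$, we have $\sup_S|f_\theta-f|\to0$ and, by continuity of translations in $L^2$, $\|b_\theta\|\to0$.

We start with three lemmas. The first is deterministic and is the source of the constant $\kappa_\lambda$. It will be applied with $s=\|b_\theta\|$ and $v=\nu D_\theta$.

**Lemma 1.** *Let $\mathcal P\subset[0,\infty)^2$ consist of points $(s_*,v_*)$ and $(s_k,v_k)$, $1\le k_0\le k\le n$. Let $(u_k)$ be nondecreasing, with $u_k\ge\max(v_k,v_*)$. Suppose that, for some $z\ge0$ and each $k$,*
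$$
\lambda ks_k^2+v_k\le\lambda ks^2+v+z\quad\text{for all }(s,v)\in\mathcal P\text{ with }v\le u_k.\tag{4}
$$
*Then, for $1/n\le\delta\le1$,*
$$
\left\{\Big(\frac1n\sum_{k=k_0}^ns_k\Big)^2+\frac1{n^2}\sum_{k=k_0}^nv_k\right\}^{1/2}\le(1+\delta)^3\left\{\kappa_\lambda\Big(s_*^2+\frac{v_*}n\Big)\right\}^{1/2}+4\Big(\frac z{\delta n}\Big)^{1/2}.
$$

*Proof.* Put $u(t)=u_k$ on $(\lambda(k-1),\lambda k]$, and extend $u$ to $(0,\infty)$ by its first and last values. Call $(s,v)\in\mathcal P$ *available at $t$* if $v\le u(t)$. Let $(g(t),W(t))$ minimize $ts^2+v$ among the available points, and let $L(t)$ be the minimum. Thus $L(t)\le ts_*^2+v_*$.

*Step 1: exact minimizers.* Let $t<t'$. The minimizer at $t$ is available at $t'$, so
$$
W(t')-W(t)\le t'\,(g^2(t)-g^2(t')).\tag{5}
$$
If $W(t')\le u(t)$, we also have
$$
W(t')-W(t)\ge t\,(g^2(t)-g^2(t')).\tag{6}
$$
If $W(t')<W(t)$, both inequalities would apply and would contradict each other. Hence $W$ is nondecreasing and, by (5), $g$ is nonincreasing. Both are step functions with finitely many jumps.

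Between these jumps, $L$ has slope $g^2$. By (5), $L$ can only jump downwards. By (6), it does not jump as long as $W\le v_*$. So, with $W_0=W(0+)$ and outside a finite set,
$$
tg^2(t)+W(t)\le W_0+\int_0^tg^2,\quad\text{with equality if }W(t)\le v_*.\tag{7}
$$
We have $W_0\le v_*$. On the initial interval where $g>s_*$, the bound on $L$ forces $W<v_*$, so the right side of (7) equals $L(t)\le ts_*^2+v_*$. Beyond that interval, its slope is at most $s_*^2$. Therefore
$$
W_0+\int_0^tg^2\le ts_*^2+v_*\qquad(t>0).\tag{8}
$$
Integrating (7) gives $\int_0^TW\le TW_0+\int_0^T(T-2t)g^2(t)\,dt$. We apply (3) to $t\mapsto g(tT/\lambda)$, and then use $\kappa_\lambda\ge1$ and (8):
$$
\Big(\frac1T\int_0^Tg\Big)^2+\frac\lambda{T^2}\int_0^TW\le\frac\lambda T\Big(W_0+\kappa_\lambda\int_0^{T/\lambda}g^2\Big)\le\kappa_\lambda\Big(s_*^2+\frac{\lambda v_*}T\Big).\tag{9}
$$

*Step 2: approximate minimizers.* Put $t=\lambda k$, $t^-=t/(1+\delta)$ and $t^+=(1+\delta)t$. We claim that
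$$
s_k^2\le g^2(t^-)+\frac{2z}{\delta k},\qquad v_k\le W(t^+)+\frac{2z}\delta.\tag{10}
$$
By (4), $t(s_k^2-g^2(t^-))\le W(t^-)-v_k+z$. This gives the first bound if $v_k\ge W(t^-)$. Otherwise $(s_k,v_k)$ is available at $t^-$, so $W(t^-)-v_k\le t^-(s_k^2-g^2(t^-))$. Then $(t-t^-)(s_k^2-g^2(t^-))\le z$, and the bound follows again.

For the second bound we may assume $v_k>W(t^+)$. The minimizer at $t^+$ is then available at $t$. Using (4), and then optimality at $t^+$,
$$
v_k-W(t^+)\le t(g^2(t^+)-s_k^2)+z\le\frac t{t^+}(v_k-W(t^+))+z.
$$
This proves (10).

Now take $T=(1+\delta)^2\lambda n$. Monotonicity and $\delta\ge1/n$ give
$$
\frac1n\sum_{k\le n}g\Big(\frac{\lambda k}{1+\delta}\Big)\le\frac{(1+\delta)^3}T\int_0^Tg,\qquad
\frac1{n^2}\sum_{k\le n}W((1+\delta)\lambda k)\le\frac{(1+\delta)^3\lambda}{T^2}\int_0^TW.
$$
The error terms of (10) add at most $\{8z/(\delta n)\}^{1/2}$ to $n^{-1}\sum s_k$, and at most $2z/(\delta n)$ to $n^{-2}\sum v_k$. The triangle inequality in $\mathbb R^2$ and (9) complete the proof. ∎

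For $\theta_1,\dots,\theta_n\in\Theta$, write
$$
\bar f=\frac1n\sum_kf_{\theta_k},\qquad\bar b=\frac1n\sum_k\frac{f_{\theta_k}}{\bar f}\,b_{\theta_k},\qquad V_n=\frac1{n^2}\sum_kD_{\theta_k},
$$
$$
A_n=\Big\|\frac1n\sum_kb_{\theta_k}\Big\|^2+\nu V_n,\qquad A_n^+=\Big(\frac1n\sum_k\|b_{\theta_k}\|\Big)^2+\nu V_n\ \ge A_n.
$$

**Lemma 2 (Bias and variance of $r_n$).** *Let $\theta_1,\dots,\theta_n$ be nonrandom, possibly depending on $n$, with $\bar D=\max_kD_{\theta_k}\le n(\log n)^{-3}$.*

1. *For large $n$ we have $r_n-r=\bar b+\xi+\rho$, where, at each point of $S$,*
$$
\mathbb E\xi=0,\qquad\mathbb E\xi^2\le CV_n,\qquad\mathbb E\rho^2\le C(\bar D/n)(\log n)^2V_n.
$$
*In particular, $MWISE[r_n]\le CA_n^+\le C$.*
2. *If $\min_{\sqrt n\le k\le n}D_{\theta_k}\to\infty$, or if $\theta_1=\dots=\theta_n$, then $MWISE[r_n]=A_n+o(A_n^++\tau_n)$.*

Since triangular arrays are allowed, Part 2 is uniform over any class of sequences that satisfies its conditions uniformly.

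*Proof.* Fix $x\in S$. Put $\bar r=r+\bar b=\mathbb Ea_n/\bar f$ and
$$
\xi(x)=\frac1{n\bar f(x)}\sum_kK_{\theta_k}(x-X_k)(Y_k-\bar r(x)).\tag{11}
$$
This variable is centered, and its variance is at most $CV_n$.

Let $\eta=(\bar D/n)^{1/2}\log n$, which tends to zero. The summands of $f_n(x)$, and the sum of their variances, are bounded by $C\bar D/n$. By Bernstein's inequality, the event $\{|f_n(x)-\bar f(x)|\le\eta\}$ fails with probability at most $2e^{-c(\log n)^2}$. On this event the floor in (1) is inactive and $\rho=\xi(\bar f/f_n-1)$, so $|\rho|\le C\eta|\xi|$. The event depends only on the $X_k$, and we always have $\mathbb E[\rho^2\mid X_1,\dots,X_n]\le Cn^4$. Since $\eta^2V_n\ge cn^{-2}$, Part 1 follows.

Consequently, $MWISE[r_n]=\|\bar b\|^2+\mathbb E\|\xi\|^2+o(A_n^+)$. Under the first condition of Part 2, the functions $\bar f$ and $f_{\theta_k}$, $k\ge\sqrt n$, converge uniformly to $f$ on $S$. Hence
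$$
\Big\|\bar b-\frac1n\sum_kb_{\theta_k}\Big\|=o\Big(\frac1n\sum_k\|b_{\theta_k}\|\Big)+O(n^{-1/2}),\qquad\|\bar b\|\to0.
$$
The variance of the $k$th term of the sum in (11) is
$$
\int K_{\theta_k}^2(x-y)\left[\sigma^2(y)+(r(y)-\bar r(x))^2\right]f(y)\,dy+O(1).
$$
Here $(r(y)-\bar r(x))^2\le2(r(y)-r(x))^2+2\bar b^2(x)$, and $K_\theta^2/D_\theta$ is an approximate identity as $D_\theta\to\infty$. By continuity of translations in $L^1$ and $L^2$, the integral of this variance against $fw$ is $(\nu+o(1))D_{\theta_k}$, uniformly over the $k$ with $D_{\theta_k}\ge\log n$. The other indices contribute $O(\log n/n)$ to both $\mathbb E\|\xi\|^2$ and $V_n$. This proves the first case.

If all the $\theta_k$ equal $\theta$, we may pass to a subsequence along which $D_\theta$ tends to infinity or is bounded. In the bounded case, $\bar b=b_\theta$ and $V_n=O(1/n)$, so the conclusion holds again. ∎

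Put $M_n^*=\inf\{M_n(\theta):D_\theta\le n(\log n)^{-40}\}$. Since $N_n\sim n$, Lemma 2 gives
$$
\mathcal O_n=(1+o(1))M_n^*+o(\tau_n).\tag{12}
$$

**Lemma 3 (Accuracy of the selector).** *There are numbers $\epsilon_j\to0$ and events $\mathcal E_j$, determined by the pilot observations, such that $\mathbb P(\mathcal E_j^c)\le Ce^{-cj^2}$ and the following holds for large $j$. On $\mathcal E_j$, for every $k$ in period $j$,*
$$
M_{\lambda k}(\theta_k)\le(1+\epsilon_j)\inf_{\Theta_j}M_{\lambda k}+Cj^{11}2^{-j}.
$$

*Proof.* Write $m=m_j$.

*Step 1: the first block.* The function $\mathbb E\widehat p_q$ is the cube average of $f\,\mathbb E[(Y^{[j]})^q\mid X=\cdot\,]$. For large $j$, these functions are uniformly bounded on $S$. They converge to $f\,\mathbb E[Y^q\mid X=\cdot\,]$ in $L^1(S)$, and uniformly when $q=0$. By Hoeffding's inequality, $\max_q\sup_S|\widehat p_q-\mathbb E\widehat p_q|\le1/j$ except with probability at most $Cj^d\exp(-cmj^{-2d-6})$.

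From now on we condition on a first block for which this bound holds. With $\langle\varphi,\psi\rangle_j=\int\varphi\psi\widehat wf$, we then have
$$
\widehat w\le Cw,\qquad\widehat\nu=\nu+o(1),\qquad\|\varphi\|_j^2=(1+o(1))\|\varphi\|^2\ \text{ uniformly in }\varphi.\tag{13}
$$

*Step 2: one triple.* Fix $\theta\in G_j$, and put $b=b_\theta$ and $M=M_m(\theta)$. Since $D_\theta/m\le j^{-14}$, Lemma 2 gives
$$
e'=\widetilde r'_\theta-r=b+\xi'+\rho',\qquad\mathbb E\|e'\|^2\le CM,\qquad\mathbb E\|\rho'\|^2\le Cj^{-12}M.
$$
The same holds for the independent copy $e''=b+\xi''+\rho''$. Let $\varepsilon=Y-r(X)$, and let $P_m$ denote the average over the third block. Then
$$
\Gamma_i(\theta)-P_m(\widehat w\varepsilon^2)=P_m(\widehat we'e'')-P_m(\widehat w\varepsilon(e'+e'')).
$$
We compare the right side with $\|b\|_j^2$ through four estimates.

- The last term is centered given the first two blocks, and its second moment is at most $CM/m$.
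- By the Cauchy–Schwarz inequality, deleting $\rho'$ and $\rho''$ from $P_m(\widehat we'e'')$ changes it by at most $Cj^{-6}M$ in $L^1$.
- The remaining average has conditional mean $\langle b+\xi',b+\xi''\rangle_j$. By independence, its expected conditional variance is at most $Cm^{-1}\int(b^2+\mathbb E\xi'^2)^2w$. This is at most $CM/m$, because $b^2+\mathbb E\xi'^2\le C$ on $S$.
- For fixed $\varphi$, (11) shows that $\langle\xi',\varphi\rangle_j$ is an average of $m$ independent centered variables, each bounded by $C(1+|Y|)\int|K_\theta(x-X)\varphi(x)|w(x)\,dx$. Young's convolution inequality gives $\mathbb E\langle\xi',\varphi\rangle_j^2\le C\|\varphi\|^2/m$. Hence $\langle\xi',b+\xi''\rangle_j$ and $\langle b,\xi''\rangle_j$ have second moments at most $CM/m$.

Together, these give
$$
\mathbb E\left|\Gamma_i(\theta)-P_m(\widehat w\varepsilon^2)-\|b_\theta\|_j^2\right|\le\alpha(\theta):=C\big(j^{-6}M+\sqrt{M/m}\big).
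$$
For $k$ in period $j$ we have $M\le Cj^5M_{\lambda k}(\theta)$, and therefore
$$
\alpha(\theta)\le C\big(j^{-1}M_{\lambda k}(\theta)+j^{11}2^{-j}\big).\tag{14}
$$

*Step 3: the medians.* The term $P_m(\widehat w\varepsilon^2)$ cancels in differences. By Markov's inequality, $\Gamma_i(\theta)-\Gamma_i(\theta')$ lies within $4\alpha(\theta)+4\alpha(\theta')$ of $\|b_\theta\|_j^2-\|b_{\theta'}\|_j^2$ with probability at least $3/4$. By Hoeffding's inequality, so does the median, except with probability at most $e^{-j^2/8}$.

We take a union bound over the $e^{O(j)}$ pairs, and let $\mathcal E_j$ be the resulting event intersected with that of Step 1. On $\mathcal E_j$, (13) and (14) give
$$
|\Delta_k(\theta,\theta')-M_{\lambda k}(\theta)+M_{\lambda k}(\theta')|\le\epsilon\{M_{\lambda k}(\theta)+M_{\lambda k}(\theta')\}+\zeta,
$$
with $\epsilon=o(1)$ and $\zeta=Cj^{11}2^{-j}$. Let $\theta^\circ$ minimize $M_{\lambda k}$ on $G_j$. Then (2) implies
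$$
(1-\epsilon)M_{\lambda k}(\theta_k)-(1+\epsilon)M_{\lambda k}(\theta^\circ)-\zeta\le\Delta_k(\theta_k,\theta^\circ)\le\max_{\theta'}\Delta_k(\theta^\circ,\theta')\le2\epsilon M_{\lambda k}(\theta^\circ)+\zeta.
$$
This is the required bound with $G_j$ in place of $\Theta_j$.

Finally, let $\theta'\in G_j$ be the neighbour of $\theta\in\Theta_j$. By (A1), $\int|K_\theta-K_{\theta'}|\le C2^{-j}$ and $D_{\theta'}/D_\theta=1+O(2^{-j})$. Thus $|M_{\lambda k}(\theta')-M_{\lambda k}(\theta)|\le C2^{-j}$, which completes the proof. ∎

### A.1 Proof of Proposition 1

The choice $g=1$ gives $\kappa_\lambda\ge1$. The Cauchy–Schwarz inequality and $\int_0^\lambda g^2\le\lambda\int_0^1g^2$ give $\kappa_\lambda\le1+\lambda$.

Inequality (3) with a constant $\kappa$ can be written as
$$
\Big(\int_0^\lambda g\Big)^2\le\lambda^2\int_0^\lambda\omega g^2,\qquad\omega(t)=\kappa\mathbf 1_{[0,1]}(t)-1+2t/\lambda.
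$$
We flatten $\omega$ around its jump, as in the pooling of adjacent violators in isotonic regression. Suppose that $\omega$ has mean $p>0$ on an interval $J\ni1$, that $\omega\ge p$ on $J\cap[0,1]$, and that $\omega\le p$ on the rest of $J$. Let $\omega^*=p$ on $J$ and $\omega^*=\omega$ elsewhere. For nonincreasing $g\ge0$,
$$
\int_0^\lambda(\omega-\omega^*)g^2=\int_J(\omega-p)(g^2-g^2(1))\ge0.
$$
By the Cauchy–Schwarz inequality, it therefore suffices that $\omega^*>0$ and $\int_0^\lambda1/\omega^*\le\lambda^2$.

For $\lambda=2$, take $\kappa=1+e^{-2}$, $p=\kappa/2$ and $J=[1-p,1+p]$. On the left half of $J$, $\omega$ increases linearly from $p$ to $2p$. On the right half, it increases from $0$ to $p$. Moreover,
$$
\int_0^2\frac1{\omega^*}=\log\frac p{e^{-2}}+2+\log\frac1p=4.
$$
The function $g=1/\omega^*$ is bounded, nonincreasing and constant on $J$, and gives equality at each step. Hence $\kappa_2=1+e^{-2}$.

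For $\lambda=10/3$, take $p=0.238$, $J=[0,\lambda(1+p)/2]$ and $\kappa=\lambda(1+p)^2/4=1.2772\ldots$. The mean of $\omega$ on $J$ is $p$. On $[0,1]$ we have $\omega\ge\kappa-1>p$, and on the rest of $J$ we have $\omega\le p$. Finally,
$$
\int_0^\lambda\frac1{\omega^*}=\frac\lambda2\Big(1+\frac1p+\log\frac1p\Big)<3.32\,\lambda<\lambda^2.\qquad∎
$$

### A.2 Proof of Theorem 1 and Corollary 1

Conditionally on all the pilot observations, the $\theta_k$ are nonrandom and the observations in (1) keep their law. Also, $\max_{k\le n}D_{\theta_k}\le Cn(\log n)^{-19}$. So Lemma 2 applies to the conditional risk.

Let $\mathcal F_n$ be the intersection of the events $\mathcal E_j$ with $2^{j+1}\ge\sqrt n$. Its complement has probability $o(1/n)$. By Part 1 of Lemma 2, this complement contributes $o(1/n)$ to the risk. We now work on $\mathcal F_n$.

Choose $\theta_*$ with $D_{\theta_*}\le n(\log n)^{-40}$ and $M_n(\theta_*)\le M_n^*+1/n$. Set
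$$
k_0=\left\lceil\max\{\sqrt n,\ 2D_{\theta_*}(\log_2n)^{19}\}\right\rceil.
$$
For $k_0\le k\le n$ and $j=\lfloor\log_2k\rfloor$, we have $\theta_*\in\Theta_j$. Put
$$
(s_k,v_k)=(\|b_{\theta_k}\|,\nu D_{\theta_k}),\qquad(s_*,v_*)=(\|b_{\theta_*}\|,\nu D_{\theta_*}),\qquad u_k=\nu2^jj^{-19}.
$$
For large $n$, $(u_k)$ is nondecreasing on this range. Multiply the bound of Lemma 3 by $\lambda k$, and note that $\lambda kM_{\lambda k}(\theta_*)\le\lambda nM_n(\theta_*)$. This gives (4) with a nonrandom $z$ satisfying
$$
z/n\le o(1)M_n(\theta_*)+C(\log n)^{11}/n=o(M_n^*+\tau_n).
$$

The indices $k<k_0$ satisfy $\|b_{\theta_k}\|\le C$ and $D_{\theta_k}\le Ck$. They therefore add at most $Ck_0/n$ to $(A_n^+)^{1/2}$, and
$$
(k_0/n)^2\le C/n+C(\log n)^{-2}D_{\theta_*}/n=o(M_n^*+\tau_n).
$$
Applying Lemma 1 with $\delta\to0$ slowly enough, we obtain, uniformly on $\mathcal F_n$,
$$
A_n^+\le\kappa_\lambda M_n^*+o(M_n^*+\tau_n).\tag{15}
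$$

Suppose first that $\inf\{\|b_\theta\|:D_\theta\le D\}=0$ for some finite $D$. Then $M_n^*=O(1/n)$, and (15) together with Part 1 of Lemma 2 gives $MWISE[r_n]=o(\tau_n)$.

Suppose next that this infimum is positive for every $D$. Since $\inf_{\Theta_j}M_{2^j}\to0$, Lemma 3 shows that $\max_{\sqrt n\le k\le n}\|b_{\theta_k}\|\to0$ uniformly on $\mathcal F_n$. Hence $\min_{\sqrt n\le k\le n}D_{\theta_k}\to\infty$ uniformly on $\mathcal F_n$. The theorem follows from Part 2 of Lemma 2, (15) and (12).

For Part 1 of Corollary 1, bound $M_n^*$ by taking $h=n^{-1/(2s+d)}$. For Part 2, Taylor's formula gives $\|b_{(K',h)}\|=o(h^2)$. Taking $h\sim Ln^{-1/5}$ with $L$ arbitrarily large shows that $M_n^*=o(n^{-4/5})$. In both cases we conclude by (12) and Theorem 1. ∎

### A.3 Proof of Theorem 2

Identify $\theta$ with $h$. Taylor's formula gives $b_h=h^2(B+o(1))$ uniformly on $S$. By continuity and (A4) *iv)*, $\|b_h\|$ is bounded away from zero when $h\in\mathcal H$ is bounded away from zero. Put
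$$
h^\circ(t)=\left\{\frac{\nu R(K)}{4\|B\|^2t}\right\}^{1/5},\qquad M^\circ(t)=5\|B\|^2h^\circ(t)^4.
$$
As $h\to0$, with $y=h/h^\circ(t)$,
$$
M_t(h)=(1+o(1))\,M^\circ(t)\,\frac{y^4+4/y}5.
$$
The last factor has its unique minimum, equal to one, at $y=1$, and tends to infinity at both ends of $(0,\infty)$. Hence $\mathcal O_n\sim M^\circ(n)$. Moreover, Lemma 3 forces $h_k=(1+o(1))h^\circ(\lambda k)$ uniformly in period $j$ on $\mathcal E_j$. The Borel–Cantelli lemma gives Part 1.

On $\mathcal F_n$, the indices $k<\sqrt n$ contribute $O(n^{-1/2})$ to the average bias and $O(1/n)$ to $V_n$. Summing $k^{-2/5}$ and $k^{1/5}$ over the other indices, we find that both $A_n$ and $A_n^+$ are uniformly equivalent to
$$
\frac{25}9\|B\|^2h^\circ(\lambda n)^4+\frac56\,\frac{\nu R(K)}{nh^\circ(\lambda n)}=\Big(\frac59\lambda^{-4/5}+\frac23\lambda^{1/5}\Big)M^\circ(n).
$$
Lemma 2 now gives Part 2.

For Part 3, condition on pilot observations for which Part 1 holds. In the decomposition of Lemma 2 at $x$, we then have
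$$
n^{2/5}\bar b(x)\to\frac53c_\lambda^2B(x),\qquad n^{4/5}\mathbb E\xi^2(x)\to\frac{5\sigma^2(x)R(K)}{6c_\lambda f(x)},\qquad n^{4/5}\mathbb E\rho^2(x)\to0.
$$
Discard finitely many initial terms of (11), which does not affect the limit. The third absolute moments of the remaining centered summands of $n^{2/5}\xi(x)$ add up to
$$
O\Big(n^{-9/5}\sum_{k\le n}h_k^{-2}\Big)=O(n^{-2/5}).
$$
Lyapounov's theorem gives the stated limit conditionally. This limit does not depend on the pilot observations, so dominated convergence gives it unconditionally. ∎

### A.4 Proof of Theorem 3

Let $X$ be uniform on $[-2,3]^2$, and take $S=[0,1]^2$ and $w=25^3\mathbf 1_S$. Let $K$ be a nonnegative radial kernel satisfying (A1), and let $r(x)=x_1^2/\int z_1^2K$. Let $Y-r(X)$ be an independent centered Gaussian variable, with variance chosen so that $\nu R(K)=1$. For $H=\operatorname{diag}(h,h')$,
$$
b_\theta\equiv h^2\ \text{ on }S,\qquad(s,v):=(\|b_\theta\|,\nu D_\theta)=(h^2,\ 1/(hh')).
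$$
Thus $A_n=A_n^+$, and a prescribed pair $(s,v)$ is obtained with $h=\sqrt s$ and $h'=1/(v\sqrt s)$.

*Part 1.* By the definition of $\kappa_\lambda$ and approximation, there are a step function $g$ and a number $W_1>0$ such that
$$
W_1+F_\lambda(g)>\kappa\Big(W_1+\int_0^1g^2\Big).\tag{16}
$$
We may suppose that $g$ takes values $g_1>\dots>g_L>0$ on intervals $(t_{l-1},t_l)$, where $0=t_0<\dots<t_L=\lambda$. Set $W_{l+1}=W_l+t_l(g_l^2-g_{l+1}^2)$. For $y\in(t_{l-1},t_l)$, the index $l$ is the unique minimizer of $l'\mapsto yg_{l'}^2+W_{l'}$, and the minimum equals $W_1+\int_0^yg^2$.

Put $q_i=i!$ and $n_i=q_i^4$. Let $\Theta$ consist of the candidates with
$$
(s,v)=(g_l/q_i,\ q_i^2W_l),\qquad1\le l\le L,\quad i\ge i_0.
$$
Both bandwidths tend to zero as $i\to\infty$, so (A2) holds if $i_0$ is large.

At $t=yn_i$, candidate $(i,l)$ has $tM_t=q_i^2(yg_l^2+W_l)$. For $y\le\lambda$ bounded away from zero, all candidates with another first index have $tM_t\ge ci^2q_i^2$. By Lemma 3, on $\mathcal F_{n_i}$ and for large $i$, the rule therefore selects $(i,l)$ whenever $\lambda k/n_i$ lies in a fixed compact subset of $(t_{l-1},t_l)$. Riemann sums then give
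$$
q_i^2A_{n_i}\ge\Big(\frac1\lambda\int_0^\lambda g\Big)^2+\frac1\lambda\int_0^\lambda\Big(W_1+\int_0^yg^2-yg^2(y)\Big)dy-o(1)=W_1+F_\lambda(g)-o(1).
$$
On the other hand, $q_i^2M_{n_i}^*\le W_1+\int_0^1g^2$ and $q_i^2\tau_{n_i}\to0$. Part 2 of Lemma 2 applies as in Section A.2, and the claim follows from (12) and (16).

*Part 2.* Take $H=2^{-l/2}I$, $l\ge0$, so that $(s,v)=(2^{-l},2^l)$. Then $M_n^*$ is of exact order $n^{-2/3}$, and $\tau_n=o(\mathcal O_n)$. Let $(s_k,v_k)$ correspond to $\theta_k$. Put
$$
n_i=\left\lceil\tfrac45\,8^i\right\rceil,\qquad Z_i=16^{-i}n_i^2A_{n_i}.
$$
The inequality $y^2\ge\frac85y-\frac{16}{25}$, applied to $y=4^{-i}\sum_{k\le n_i}s_k$, gives
$$
Z_i\ge\sum_{k\le n_i}\left(\tfrac85\,4^{-i}s_k+16^{-i}v_k\right)-\tfrac{16}{25}.
$$
Sum these inequalities over $1\le i\le p$. An index $k\in(n_{i-1},n_i]$ with $v_k=2^l$ contributes at least
$$
(1-4^{i-p-1})\,\tfrac{16}{15}\,8^{-i}\,(2\cdot2^{i-l}+2^{l-i})\ \ge\ (1-4^{i-p-1})\,\tfrac{16}5\,8^{-i},
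$$
because $2/y+y\ge3$ when $y$ is an integer power of two. There are $\frac7{10}8^i+O(1)$ such indices. Hence
$$
\sum_{i\le p}Z_i\ge\left(\tfrac{56}{25}-\tfrac{16}{25}\right)p-O(1),
$$
and $\limsup_iZ_i\ge40/25$. The candidate $l=i$ gives $16^{-i}n_i^2M_{n_i}^*\le36/25+o(1)$. By Lemma 2 and (12), $\limsup_nMWISE[r_n]/\mathcal O_n\ge40/36=10/9$. ∎

## References

Comte, F. and Marie, N. (2020). Bandwidth selection for the Wolverton–Wagner estimator. *J. Statist. Plann. Inference*, **207**. arXiv:1902.00734.

Devroye, L. and Wagner, T. J. (1980). On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. *Z. Wahrsch. Verw. Gebiete*, **51**, 15–25.

Gu, H. and Lafferty, J. (2012). Sequential nonparametric regression. *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1206.6408.

Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. *IEEE Trans. Inform. Theory*, **40**, 1504–1512.

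Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.*, **13**, 1465–1481.

Kong, E. and Xia, Y. (2019). On the efficiency of online approach to nonparametric smoothing of big data. *Statist. Sinica*, **29**, 185–201.

Kwon, J., Lecué, G. and Lerasle, M. (2021). A MOM-based ensemble method for robustness, subsampling and hyperparameter tuning. *Electron. J. Stat.*, **15**. arXiv:1812.02435.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, **22**. arXiv:1608.00757.

Marron, J. S. (1987). Partitioned cross-validation. *Econometric Rev.*, **6**, 271–283.

Slaoui, Y. (2016). Optimal bandwidth selection for semi-recursive kernel regression estimators. arXiv:1607.00963.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

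Yang, Y. and Yao, F. (2023). Online estimation for functional data. *J. Amer. Statist. Assoc.*, **118**. arXiv:2111.02750.
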